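# Exact recovery of many small groups in generalized linear longitudinal data models with grouped factor structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of latent groups in generalized linear longitudinal data models with unit-specific coefficients and group-specific factors. The existing uniform consistency theorem requires a fixed number of groups, each holding a fixed share of the $N$ units, and a number of periods $T$ that is at least a power of $N$. We remove these requirements. We assume a known analytic link, conditionally independent responses, bounded regressors and parameters, well-conditioned loadings in general position, and a separation $\delta$ between groups. With several factors per group and no bound on the number of groups, the separation must hold jointly for small collections of groups. A new estimator then recovers all memberships, the number of groups and the numbers of factors, with failure probability at most $\exp(-c\delta^4T)$, once every group has $C\log(2/\delta)$ members and $T\ge C\delta^{-4}\log(2/\delta)\log(2N/\delta)$. For fixed $\delta$, groups of bounded size and $T\ge C\log N$ therefore suffice. In the logit model, no method can improve the order of the group size, however long the panel, and maximum likelihood can fail with groups of size of order $\delta^{-2}$.

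**Keywords:** Clustering; Double robustness; Factor analysis; Generalized linear models; Incidental parameters.

## 1 Introduction

Latent groups are a common device for describing unobserved heterogeneity in longitudinal data. Bonhomme and Manresa (2015) studied grouped time effects in linear models, and Ando and Bai (2016, 2017) gave each group its own factors. For nonlinear models, Su et al. (2016) and Wang and Su (2021) grouped the regression coefficients, while Mugnier (2022a) grouped the time effects.

This paper concerns the model of Ando and Bai (2021), which combines an exponential family, unit-specific coefficients and group-specific factors. Their Theorem 3 states that the maximum likelihood estimator misclassifies some unit with probability $o(1)+o(N/T^a)$ for every $a>0$. The number of groups and the numbers of factors are fixed and given, and each group has size proportional to $N$. Large groups matter because the result rests on consistent estimation of the factors.

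Small groups can be handled in linear models. Mugnier (2022b) allows groups with two members and discusses a growing number of groups. Silva et al. (2006) and Bing et al. (2020) cluster variables from their second moments. These methods use the fact that products of responses are unbiased for products of the linear indices, which fails under a nonlinear link. Hahn et al. (2026) allow some groups of bounded size in nonlinear models, but take the partition as known. We are not aware of an earlier exact recovery theorem for nonlinear grouped factor models with groups of bounded size.

Three difficulties arise. First, a few discrete responses do not determine the factor of their period. We construct bounded estimators of analytic functions of the index whose bias is exponentially small in the number of units used. This builds on higher-order bias correction (Robins et al. (2008), Dhaene and Weidner (2023), Bonhomme et al. (2024)). Exponential accuracy from binary data appears in other problems in Nacu and Peres (2005) and Davezies et al. (2021).

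Second, this correction requires knowing which units share a factor, as well as their parameters. We combine two guesses in a secant formula that is nearly unbiased if either guess is right. This is an instance of double robustness (Robins et al. (1994)).

Third, we cannot tell which guesses are right. We show that it suffices to maximize over one guess and minimize over the other. Cui and Tchetgen Tchetgen (2019) used a related minimax device to select nuisance models.

The contributions are as follows. First, under a known analytic link, conditional independence, boundedness and well-conditioned loadings, we estimate all inner products of the indices uniformly, without any separation (Theorem 1). Second, under an additional separation and general position condition with margin $\delta$, we recover the partition from groups of size $C\log(2/\delta)$ (Theorem 2). For fixed $\delta$, the number of groups may be unknown and proportional to $N$, a panel of length $C\log N$ suffices, and the error probability is exponentially small. Third, we show that the order of the group size is optimal in the logit model (Theorem 3). Finally, we show that maximum likelihood does not attain it (Theorem 4).

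Section 2 gives the model, Section 3 the estimator and Section 4 the theory. Section 5 concludes. All proofs are in the supplementary material.

## 2 Model

We observe a response $y_{it}$ and regressors $x_{it}\in\mathbb R^p$, which may include a constant, for $i=1,\dots,N$ and $t=1,\dots,T$. An unknown partition $G$ divides the units into $S$ groups. Unit $i$ belongs to group $g_i$. Group $j$ has $N_j$ members and unobserved factors $f_{t,j}\in\mathbb R^{r_j}$. The index of unit $i$ is

$$\theta_{it}=x_{it}'b_i+f_{t,g_i}'\lambda_i. \tag{1}$$

The partition, the coefficients $b_i$ and the loadings $\lambda_i$ are nonrandom. Let $\mathcal H_{t-1}$ denote the information available before the responses of period $t$ are drawn. We use the responses only through $z_{it}=1\{y_{it}>y_*\}$, for a fixed threshold $y_*$, and suppose that

$$P(z_{it}=1\mid\mathcal H_{t-1})=\pi(\theta_{it}) \tag{2}$$

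for a known function $\pi$.

**Example 1** Let $y_{it}$ follow a one-parameter exponential family with natural parameter $\theta_{it}$, as in Ando and Bai (2021). Choose $y_*$ so that $0<\pi<1$. In the interior of the natural parameter space, $\pi$ is analytic and $\pi'(\theta)=\mathrm{Cov}_\theta(y,1\{y>y_*\})>0$. This covers the binomial and Poisson models and the normal model with known variance.

**Example 2** For binary responses, $z_{it}=y_{it}$, and $\pi$ may be the logistic or the normal distribution function.

**Example 3** The regressors may contain bounded functions of lagged responses, and the factors may react to past responses. Fixed regressors and factors are the special case in which all of them are $\mathcal H_0$-measurable.

We stack periods to form $\theta_i\in\mathbb R^T$, $X_i\in\mathbb R^{T\times p}$ and $F_j\in\mathbb R^{T\times r_j}$. The Euclidean norm is $\|\cdot\|$. Distances in $\mathbb R^T$ are measured in $\|v\|_T=\|v\|/\sqrt T$.

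## 3 Estimation

The procedure uses an interval $\Theta$ and bounds $r,R,\sigma$, described in Assumptions A and B below. Its tuning parameters are integers $m\ge1$ and $q\ge r+1$ and a threshold $\tau>0$.

### 3.1 A doubly robust estimator of the index

Appendix A specifies constants $L,\sigma_1,\gamma_0$. Put $\gamma=\gamma_0e^{-m}$. In each dimension $s$, fix a $\gamma$-net of the ball of radius $R$ with at most $(3R/\gamma)^s$ points.

A *reference* $\alpha$ for unit $i$ is a guess about some members of its group. It consists of:

- a dimension $s\in\{1,\dots,r\}$;
- a list of $m(L+1)$ disjoint $s$-tuples of units other than $i$, whose members we call *helpers*;
- net points $b_k^\alpha\in\mathbb R^p$ and $\lambda_k^\alpha\in\mathbb R^s$, for $k=i$ and for every helper $k$.

For each tuple, the $s\times s$ matrix whose rows are the vectors $\lambda_k^\alpha$ must have smallest singular value at least $\sigma_1$. The reference is *correct* if $s=r_{g_i}$, all helpers lie in group $g_i$, and all the net points are within $\gamma$ of the true values.

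Let $\Omega=\{u\in\mathbb C:\mathrm{dist}(u,\Theta)<\rho_0\}$. We take $\rho_0$ so small that $\pi$ is bounded and holomorphic on $\Omega$, with $\mathrm{Re}\,\pi'\ge\frac12\min_\Theta\pi'$. From the period-$t$ regressors and the helpers' responses, Appendix A constructs a linear functional $\mathcal L_t^\alpha$ on bounded holomorphic functions on $\Omega$. When $\alpha$ is correct, $\mathcal L_t^\alpha v$ is nearly unbiased for $v(\theta_{it})$.

For $d=1,2$, define the secant formula

$$A_d(z;u,w)=u^d+\{z-\pi(u)\}\frac{w^d-u^d}{\pi(w)-\pi(u)}. \tag{3}$$

Since $\Omega$ is convex, $\{\pi(w)-\pi(u)\}/(w-u)$ is an average of values of $\pi'$ and is bounded away from zero. Hence $A_d$ is bounded and holomorphic on $\Omega^2$ for $z\in[0,1]$. It is also symmetric in $(u,w)$ and affine in $z$, and

$$A_d(\pi(\theta);\theta,w)=\theta^d\quad\text{for every }w. \tag{4}$$

For two references $\alpha,\bar\alpha$ for unit $i$ with disjoint helpers, set

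$$\hat\theta^{(d)}_{it}(\alpha,\bar\alpha)=\mathcal L_t^{\alpha}\mathcal L_t^{\bar\alpha}A_d(z_{it};u,w),$$

where the first functional acts on $u$ and the second on $w$.

### 3.2 Estimating the groups

Let $\Gamma_{ik}=T^{-1}\sum_t\theta_{it}\theta_{kt}$ and $\Xi_{ik}=T^{-1}\sum_t\theta_{it}x_{kt}$. For a set $K$ of at most $r+1$ units, we measure linear independence after removing the regressors by

$$\begin{aligned}\phi(K)&=\min\Big\|\sum_{i\in K}a_i(\theta_i-X_i\beta_i)\Big\|_T^2\\&=\min\sum_{i,k\in K}a_ia_k\{\Gamma_{ik}-\Xi_{ik}'\beta_k-\Xi_{ki}'\beta_i+\beta_i'X_i'X_k\beta_k/T\}.\end{aligned} \tag{5}$$

The minimum is over $\|a\|=1$ and $\|\beta_i\|\le R$.

**Estimation algorithm**

Step 1. Compute

$$\hat\Gamma_{ik}=\max_{\alpha_1,\alpha_2}\ \min_{\alpha_3,\alpha_4}\ \frac1T\sum_t\hat\theta^{(1)}_{it}(\alpha_1,\alpha_3)\,\hat\theta^{(1)}_{kt}(\alpha_2,\alpha_4)\qquad(i\ne k),$$

$$\hat\Gamma_{ii}=\max_\alpha\min_{\bar\alpha}\frac1T\sum_t\hat\theta^{(2)}_{it}(\alpha,\bar\alpha),\qquad\hat\Xi_{ik}=\max_\alpha\min_{\bar\alpha}\frac1T\sum_t\hat\theta^{(1)}_{it}(\alpha,\bar\alpha)x_{kt}.$$

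The last formula is applied coordinate by coordinate, for all $i,k$. Within each formula, the references have pairwise disjoint sets of helpers. In the first, neither $i$ nor $k$ is a helper.

Step 2. Obtain $\hat\phi(K)$ by substituting these estimates into the second line of (5).

Step 3. Call a set $J$ of $q$ units a *frame of order* $s\in\{1,\dots,r\}$ if $\hat\phi\ge\sigma^2/2$ on all its $s$-subsets and $\hat\phi\le\tau$ on all its $(s+1)$-subsets. Its *closure* consists of $J$ and every $i\notin J$ with $\hat\phi(I\cup\{i\})\le\tau$ for some $s$-subset $I$ of $J$.

Step 4. Link two units if they lie in a common closure. The connected components form $\hat G$. Estimate the number of factors of a component by the largest order of a frame inside it.

**Remark 1** For fixed $m$ and $q$, the cost is polynomial in $N$ and linear in $T$, if an optimization of fixed dimension counts as one operation. The exponent is far too large for practical use. The estimator serves to establish what the data can reveal.

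## 4 Theoretical properties

### 4.1 Assumptions

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $\pi,\Theta_0,\Theta,p,r,R,\sigma$. In particular, they do not depend on $N,T,S,m$ or $\delta$.

**Assumption A: Responses and link**

(A1): $(\mathcal H_t)$ is a filtration. The variables $x_{it}$ and $f_{t,j}$ are $\mathcal H_{t-1}$-measurable, and $z_{it}$ is $\mathcal H_t$-measurable. Given $\mathcal H_{t-1}$, the variables $z_{1t},\dots,z_{Nt}$ are independent and satisfy (2).

(A2): All $\theta_{it}$ lie in a known compact interval $\Theta_0$, contained in the interior of a known compact interval $\Theta$. The function $\pi:\Theta\to[0,1]$ is analytic near $\Theta$, and $\pi'>0$ on $\Theta$.

**Assumption B: Bounds and factor loadings**

There are known constants $r$, $R\ge1$ and $\sigma\in(0,1]$ with the following properties.

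(B1): $1\le r_j\le r$, and $\|x_{it}\|,\|b_i\|,\|f_{t,j}\|,\|\lambda_i\|\le R$.

(B2): For every $j$, the smallest eigenvalue of $N_j^{-1}\sum_{i:g_i=j}\lambda_i\lambda_i'$ is at least $\sigma^2$.

**Assumption C: Separation and general position**

Let $\delta\in(0,1]$.

(C1): Let $j\ne g_i$, and let $I$ be a set of at most $r$ members of group $j$. Then $\theta_i$ has distance at least $\delta$ from the span of the columns of $F_j$ and of $X_k$, $k\in I\cup\{i\}$.

(C2): Each group $j$ contains $q$ units such that $\phi\ge\sigma^2$ on every $r_j$-subset of them.

(C3): Either $q>(r-1)S$, or the following holds for every set $K$ of at most $r+1$ units and every group $j$ that meets $K$. Each $v$ in the column space of $F_j$ has distance at least $\delta\|v\|_T$ from the span of the $X_k$, $k\in K$, and of the factors of the other groups that meet $K$.

The factors and regressors may be random, so we write $\mathcal E_\delta$ for the event that Assumption C holds.

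**Remark 2** Assumptions A and B correspond to the conditional independence, compactness and loading conditions of Ando and Bai (2021). No mixing condition is needed, and the $b_i$ need not be identified. Assumption C replaces their identification conditions and is not implied by them.

Condition (C1) is a uniform version of the requirement that loadings be nonzero and factors not perfectly correlated. Some condition like (C2) is unavoidable. Suppose that two groups have two factors each, and that every unit loads on only one factor. The four factors can then be paired differently without changing any $\theta_{it}$. Condition (C3) is void when $r=1$. When $S$ has a known bound, it is met by the choice of $q$. Its second alternative is needed only for many groups with several factors.

### 4.2 Main results

For $\xi>0$ and a sufficiently small constant $c_0>0$, put

$$\eta(m,\xi)=\sqrt{\frac{m(\log N+m)+\xi}{T}}+e^{-c_0m}.$$

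The first result requires no separation.

**Theorem 1: Uniform estimation of inner products.** *Suppose that Assumptions A and B hold and that $\min_jN_j\ge Cm$. With probability at least $1-e^{-\xi}$,*

$$\max_{i,k}\big\{|\hat\Gamma_{ik}-\Gamma_{ik}|+\|\hat\Xi_{ik}-\Xi_{ik}\|\big\}\le C\eta(m,\xi).$$

We call the output of the algorithm *exact* if $\hat G=G$ and all the numbers $r_j$ are estimated correctly. In that case $S$ is also recovered. The next theorem is our main result.

**Theorem 2: Exact recovery of group membership.** *Suppose that Assumptions A and B hold. There are constants $c_1,C_1,C_2$ with the following properties.*

*(a) If $\min_jN_j\ge C_1m$ and $C_1\eta(m,\xi)\le\tau\le c_1\delta^2$, then*

$$P(\mathcal E_\delta\text{ holds and the output is not exact})\le e^{-\xi}.$$

*(b) Take $m=\lceil C_2\log(2/\delta)\rceil$ and $\tau=c_1\delta^2$. If*

$$\min_jN_j\ge C\log\frac2\delta\qquad\text{and}\qquad T\ge\frac{C}{\delta^4}\log\frac2\delta\,\log\frac{2N}\delta, \tag{6}$$

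*then the probability in (a) is at most $\exp(-c\delta^4T)$.*

Suppose that Assumption C holds with a fixed $\delta$. The conclusion of Theorem 3 of Ando and Bai (2021) then holds for $\hat G$ with $e^{-cT}$ in place of $o(1)+o(N/T^a)$, provided that $T\ge C\log N$ and every group exceeds a fixed size. These constants now depend on $\delta$. The groups may be arbitrarily unbalanced, and their number may be of order $N$.

Knowledge of a fixed $\delta$ is unnecessary when $\min_jN_j\to\infty$ and $T/\log N\to\infty$. By part (a), it suffices to let $m\to\infty$ and $\tau\to0$ slowly enough. When the output is exact, any estimator or test computed from $\hat G$ coincides with its version for known groups.

### 4.3 Optimality

Call a panel *admissible* if it is a logit panel with $x_{it}=1$ that satisfies Assumptions A and B with $r=1$, $R=4$, $\Theta_0=[-3,3]$, $\Theta=[-4,4]$ and a sufficiently small absolute constant $\sigma$. We take $q=2$. All constants in this subsection are absolute.

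**Theorem 3: Lower bounds.**

*(a) Let $2\le n\le c\log(1/\delta)$. For every $T$, there are two admissible panels with $N=2n+1$ that have different partitions but the same distribution of the data. In both, every group has at least $n$ members and $P(\mathcal E_\delta)\ge1-Ce^{-cT}$.*

*(b) Let $n\ge2$, $N\ge2n+2$, $\delta\le1/8$ and*

$$C\log(N/n)\le T\le c\max\{\delta^{-2},(n\delta^4)^{-1}\}\log N.$$

*For every estimator $\tilde G$, some admissible panel with $\min_jN_j\ge n$ satisfies $P(\mathcal E_\delta\cap\{\tilde G\ne G\})\ge1/4$.*

Theorems 2 and 3(a) show that, as $\delta\to0$, the smallest group size that guarantees recovery has exact order $\log(1/\delta)$. For groups of that size and small $\delta$, part (b) shows that the panel length in (6) is optimal up to a power of $\log(1/\delta)$. For fixed small $\delta$, the order $\log N$ is optimal.

The last result explains why a new estimator is needed. Consider the maximum likelihood estimator with $S=2$ and $r_1=r_2=1$. It maximizes over partitions into two nonempty groups and over $|b_i|,|\lambda_i|,|f_{t,j}|\le4$, with or without the normalization $F_j'F_j/T=1$.

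**Theorem 4: Failure of maximum likelihood.** *There are constants $n_0$ and $c$ with the following property. If $n_0\le n\le c\delta^{-2}$, there is an admissible panel with two groups of size $n$ such that, as $T\to\infty$ with $n$ and $\delta$ fixed, $P(\mathcal E_\delta)\to1$ while the maximum likelihood partition equals $G$ with probability tending to zero.*

## 5 Concluding remarks

Under Assumptions A–C, group membership can be recovered without consistent estimates of the factors. Groups of size of order $\log(1/\delta)$ are sufficient, and in the logit model they are also necessary. Maximum likelihood can require exponentially larger groups.

Two questions remain open. For groups much larger than $\log(1/\delta)$, our upper and lower bounds on $T$ differ in their dependence on $\delta$. It would also be useful to replace the enumeration in Step 1 by a practical search.

## SUPPLEMENTARY MATERIAL

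### Appendix A: Construction of the functional

Put $\sigma_1=\frac12\{\sigma/(\sqrt{2r}R)\}^r$. Choose $\gamma_0\in(0,1]$ with $\sqrt r\gamma_0\le\sigma_1$ and $2R\gamma_0\le\mathrm{dist}(\Theta_0,\partial\Theta)$. Write $\|v\|_\Omega=\sup_\Omega|v|$.

**Lemma 1** *There is a constant $L$ with the following property. For every reference $\alpha$ for unit $i$ and every $t$, one can compute a linear functional $\mathcal L=\mathcal L_t^\alpha$ from the period-$t$ regressors and the helpers' $z_{kt}$. It is a finite real combination of derivatives at a point of $\Theta$. For all bounded holomorphic $v$ on $\Omega$:*

*(i) $\mathcal L1=1$ and $|\mathcal Lv|\le4\|v\|_\Omega$, whether or not $\alpha$ is correct;*

*(ii) if $\alpha$ is correct, then $|E[\mathcal Lv\mid\mathcal H_{t-1}]-v(\theta_{it})|\le Ce^{-cm}\|v\|_\Omega$.*

*Proof.* We condition on $\mathcal H_{t-1}$, drop $t$, and write $\lambda_k$ for $\lambda_k^\alpha$. For vectors, $|\cdot|$ is the maximum norm. Put $\theta_k(f)=x_k'b_k^\alpha+f'\lambda_k$. Let $\mathcal F$ be the compact set of $f$ such that $\|f\|\le R$ and $\theta_k(f)\in\Theta$ for $k=i$ and all helpers $k$. If $\mathcal F$ is empty, let $\mathcal L$ be evaluation at a fixed point of $\Theta$.

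If $\alpha$ is correct, the true factor $f^0$ satisfies $|\theta_k(f^0)-\theta_{kt}|\le2R\gamma$. Hence $f^0\in\mathcal F$. Let $P^0$ be the law under which the helpers' responses are independent with means $\pi(\theta_k(f^0))$. It is within $Cm\gamma$ of the true law in total variation. Cauchy's estimate gives $|v(\theta_i(f^0))-v(\theta_{it})|\le C\gamma\|v\|_\Omega$. Given (i), it therefore suffices to prove (ii) under $P^0$, with target $v(\theta_i(f^0))$.

*Step 1: A pilot estimate.* Let $\tilde f$ be the lexicographically first minimizer over $\mathcal F$ of $\sum_k\{z_k-\pi(\theta_k(f))\}^2$, where $k$ runs over the first $m$ tuples. Put $e_k=z_k-\pi(\theta_k(f^0))$ and $d_k(f)=\pi(\theta_k(f))-\pi(\theta_k(f^0))$. The singular value condition and the definition of $\tilde f$ give

$$cm\|\tilde f-f^0\|^2\le\sum_kd_k(\tilde f)^2\le2\sup_{f\in\mathcal F}\sum_ke_kd_k(f).$$

The function $m^{-1}\sum_ke_kd_k(f)$ is $C$-Lipschitz. Hoeffding's inequality on a finite net of $\mathcal F$ therefore gives, for any constant $\rho>0$,

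$$P^0(|\tilde f-f^0|>\rho/24)\le Ce^{-cm}. \tag{7}$$

We now condition on $\tilde f$ and put $\tilde\theta_k=\theta_k(\tilde f)$.

*Step 2: Cell statistics.* Divide the remaining tuples into $m$ cells of $L$ tuples. For a tuple with loading matrix $\Lambda$, form the vector

$$\Lambda^{-1}\Big(\frac{z_k-\pi(\tilde\theta_k)}{\pi'(\tilde\theta_k)}\Big)_{k\text{ in the tuple}}.$$

Let $U_j\in\mathbb R^s$ be the average of these vectors over cell $j$. The $U_j$ are independent, and $|U_j|\le B$ for a constant $B\ge1$ that does not depend on $L$.

Define

$$\omega_k(w)=\frac{\pi(\tilde\theta_k+w)-\pi(\tilde\theta_k)}{w\,\pi'(\tilde\theta_k)}-1.$$

This function is holomorphic and bounded by $C$ on $|w|<\rho_0$, and $\omega_k(0)=0$. Let $M_j(h)$ be the average over cell $j$ of $\Lambda^{-1}\mathrm{diag}\{\omega_k(\lambda_k'h)\}\Lambda$, and put $\psi_j(h)=\{I_s+M_j(h)\}h$. Then $E^0U_j=\psi_j(h^0)$, where $h^0=f^0-\tilde f$.

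*Step 3: A division formula.* For a power series $g(h)=\sum_\kappa g_\kappa h^\kappa$ in $s$ variables, put $\|g\|_\rho=\sum_\kappa|g_\kappa|\rho^{\kappa_1+\dots+\kappa_s}$. This norm is submultiplicative and bounds $|g(h)|$ for $|h|\le\rho$. Let $g^v(h)=v(\tilde\theta_i+\lambda_i'h)$. If $\sqrt rR\rho\le\rho_0/2$, Cauchy's estimates give

$$\|g^v\|_\rho\le2\|v\|_\Omega,\qquad\|\omega_k(\lambda_k'h)\|_\rho\le C\rho.$$

Fix such a $\rho\le1$, small enough that $\max_a\sum_b\|M_{j,ab}\|_\rho\le1/2$. This choice does not depend on $L$. By the Neumann series, $W_j=(I_s+M_j)^{-1}$ satisfies $\max_a\sum_b\|W_{j,ab}\|_\rho\le2$.

Assign each nonconstant monomial of $g$ to the first variable that it contains. This gives $g=g(0)+\sum_ah_ag^{[a]}$ with $\sum_a\|g^{[a]}\|_\rho\le\|g\|_\rho/\rho$. Define $\Delta_{jb}g=\sum_ag^{[a]}W_{j,ab}$. Since $h=W_j\psi_j$,

$$g=g(0)+\sum_b\psi_{jb}\,\Delta_{jb}g,\qquad\sum_b\|\Delta_{jb}g\|_\rho\le\frac2\rho\|g\|_\rho. \tag{8}$$

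For distinct cells $j_1,\dots,j_D$, define recursively $Q_\emptyset(g)=0$ and

$$Q_{j_1\dots j_D}(g)=g(0)+\sum_bU_{j_1b}\,Q_{j_2\dots j_D}(\Delta_{j_1b}g).$$

Induction on $D$ shows that $Q_{j_1\dots j_D}(g)$ is a real linear combination of the coefficients of $g$ of degree less than $D$. It equals one when $g=1$ and $D\ge1$. Induction with (8) also gives

$$|Q_{j_1\dots j_D}(g)|\le\|g\|_\rho\sum_{l=0}^{D-1}\prod_{a=1}^l\frac{2|U_{j_a}|}\rho. \tag{9}$$

Suppose that $|h^0|\le\rho$. By (8) and the independence of the cells, the bias of $Q_{j_1\dots j_D}(g)$ for $g(h^0)$ is the sum over $b$ of $\psi_{j_1b}(h^0)$ times the bias of $Q_{j_2\dots j_D}(\Delta_{j_1b}g)$. Hence

$$|E^0Q_{j_1\dots j_D}(g)-g(h^0)|\le\|g\|_\rho\prod_{a=1}^D\frac{2|\psi_{j_a}(h^0)|}\rho. \tag{10}$$

*Step 4: Averaging and truncation.* Choose $L$ with $B\sqrt{r/L}\le\rho/16$. Put $c_*=\rho^2/(64B^2)$ and $D=\lceil c_*m/\log(2B/\rho)\rceil$, so that $1\le D\le m$. Let $\bar Q$ be the average of $Q_{j_1\dots j_D}$ over all sequences of $D$ distinct cells, and let $\bar U=m^{-1}\sum_j|U_j|$. By Maclaurin's inequality, the average product of $l$ distinct numbers $|U_j|$ is at most $\bar U^l$. Thus (9) yields

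$$|\bar Q(g)|\le\|g\|_\rho\sum_{l<D}(2\bar U/\rho)^l. \tag{11}$$

Define $\mathcal Lv=\bar Q(g^v)$ if $\bar U\le\rho/4$, and $\mathcal Lv=v(\tilde\theta_i)$ otherwise. Then $\mathcal L1=1$, and (11) proves (i).

For (ii), inequality (7) and part (i) allow us to assume that $|h^0|\le\rho/24$. Then $|\psi_j(h^0)|\le\rho/16$. By (10), the bias of $\bar Q(g^v)$ for $g^v(h^0)=v(\theta_i(f^0))$ is at most $2\cdot8^{-D}\|v\|_\Omega$. Moreover,

$$E^0|U_j|\le\rho/16+B\sqrt{r/L}\le\rho/8,$$

so Hoeffding's inequality gives $P^0(\bar U>\rho/4)\le e^{-2c_*m}$. By (11), we always have

$$|\bar Q(g^v)|\le2(2B/\rho)^D\|v\|_\Omega\le Ce^{c_*m}\|v\|_\Omega.$$

The truncation therefore changes the mean by at most $Ce^{-c_*m}\|v\|_\Omega$. Since $D\ge cm$, this proves (ii). ∎

### Appendix B: Proof of Theorem 1

**Lemma 2** *Let $\alpha,\bar\alpha$ be references for unit $i$ with disjoint helpers. Then $|\hat\theta^{(d)}_{it}(\alpha,\bar\alpha)|\le C$. If at least one of them is correct, then*

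$$\big|E[\hat\theta^{(d)}_{it}(\alpha,\bar\alpha)\mid\mathcal H_{t-1}]-\theta_{it}^d\big|\le Ce^{-cm}.$$

*Proof.* The two functionals are finite combinations of derivatives in different variables. They therefore commute, and each preserves holomorphy in the other variable. Applying Lemma 1(i) twice gives the first claim.

By the symmetry of $A_d$, we may assume that $\alpha$ is correct. Given $\mathcal H_{t-1}$, the three objects $z_{it}$, $\mathcal L_t^\alpha$ and $\mathcal L_t^{\bar\alpha}$ are independent. Condition on $\mathcal L_t^{\bar\alpha}$ and integrate out $z_{it}$. Since $A_d$ is affine in $z$, what remains is $\mathcal L_t^\alpha v$, where

$$v(u)=\mathcal L_t^{\bar\alpha}A_d(\pi(\theta_{it});u,\cdot),\qquad\|v\|_\Omega\le C.$$

By Lemma 1(ii), its mean is within $Ce^{-cm}$ of $v(\theta_{it})$. By (4), $v(\theta_{it})=\theta_{it}^d\,\mathcal L_t^{\bar\alpha}1=\theta_{it}^d$. ∎

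Let $M=rm(L+1)$, the largest possible number of helpers.

**Lemma 3** *Suppose that $\min_jN_j\ge2R^2(4M+2)/\sigma^2$. For every unit $i$ and every set of at most $3M+2$ units containing $i$, some correct reference for $i$ has no helper in that set.*

*Proof.* Let $j=g_i$ and $s=r_j$. We choose the tuples one at a time. At each stage, at most $4M+2$ members of the group are unavailable. By (B2), the sum of $\lambda_k\lambda_k'$ over the available members has smallest eigenvalue at least $N_j\sigma^2/2$.

By the Cauchy–Binet formula, the determinant of this sum is the sum of $(\det\Lambda)^2$ over the available $s$-subsets, where $\Lambda$ is the true loading matrix of the subset. There are at most $N_j^s$ subsets, so one of them has $|\det\Lambda|\ge(\sigma/\sqrt2)^s$. Its singular values are at most $\sqrt rR$, so the smallest is at least $2\sigma_1$. Rounding to the net lowers it by at most $\sqrt r\gamma\le\sigma_1$. ∎

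*Proof of Theorem 1.* Call a time average in Step 1 of the algorithm *good* if each $\hat\theta^{(d)}$ in it uses at least one correct reference. This property is nonrandom.

Consider a good average. Its summands are bounded by $C$. Their conditional means given $\mathcal H_{t-1}$ are within $Ce^{-cm}$ of $\theta_{it}\theta_{kt}$, of $\theta_{it}^2$, or of the relevant coordinate of $\theta_{it}x_{kt}$. This follows from Lemma 2. In the first case, the two factors use disjoint sets of responses and are conditionally independent. In the third, $x_{kt}$ is $\mathcal H_{t-1}$-measurable.

By the Azuma–Hoeffding inequality, the average differs from the average of these conditional means by more than $u$ with probability at most $2e^{-cTu^2}$. Each unit has at most $rN^M(3R/\gamma)^{(p+r)(M+1)}$ references. The total number of averages is thus at most $\exp\{Cm(\log N+m)\}$. By a union bound, with probability at least $1-e^{-\xi}$, every good average is within $C\eta(m,\xi)$ of its target.

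We work on this event. By Lemma 3, the outer references can be chosen correct. Every average in the inner minimum is then good, so the estimate is at least the target minus $C\eta$. Conversely, for any outer references, Lemma 3 supplies correct inner references that meet the disjointness requirement. The resulting average is good, so the estimate is at most the target plus $C\eta$. ∎

### Appendix C: Proof of Theorem 2

Put $a_0=\sigma/(24R^2)$ and $c_1=\sigma^2a_0^2/16$. Then $\tau\le\sigma^2/4$ and

$$\sqrt{2\tau}<\sigma a_0\delta/2. \tag{12}$$

Take $C_1$ large. By Theorem 1 and (5), with probability at least $1-e^{-\xi}$, we have $|\hat\phi(K)-\phi(K)|\le\tau$ for all $K$ with $|K|\le r+1$. We work on the intersection of this event with $\mathcal E_\delta$. A frame of order $s$ then has $\phi\ge\sigma^2/4$ on its $s$-subsets and $\phi\le2\tau$ on its $(s+1)$-subsets.

*Step 1: Adding one unit.* Suppose that $|I|\le r$, $i\notin I$, $\phi(I)\ge\sigma^2/4$ and $\phi(I\cup\{i\})\le2\tau$. Let $(a,\beta)$ attain $\phi(I\cup\{i\})$. Since $\|\theta_i-X_i\beta_i\|_T\le3R^2$,

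$$\sqrt{2\tau}\ge\frac\sigma2\sqrt{1-a_i^2}-3R^2|a_i|.$$

If $|a_i|<a_0$, the right side exceeds $\sigma/4$, contrary to (12). Thus $|a_i|\ge a_0$. Consequently, $\theta_i$ is within $\sqrt{2\tau}/a_0<\delta$ of the span of the $\theta_k$, $k\in I$, and the $X_k$, $k\in I\cup\{i\}$. If $I$ lies in a single group $j$, then (1) and (C1) force $g_i=j$.

*Step 2: Every closure lies in one group.* Let $J$ be a frame of order $s$. We claim that some group contains $s$ members of $J$. If $q>(r-1)S$, this follows from the pigeonhole principle.

Otherwise the second alternative of (C3) holds. Suppose that the claim is false. Take an $(s+1)$-subset $K$ of $J$, and let $(a,\beta)$ attain $\phi(K)$. By Step 1, $|a_i|\ge a_0$ for every $i\in K$. Let $j$ be a group that meets $K$, and put

$$v=\sum_{i\in K:\,g_i=j}a_i(\theta_i-X_ib_i).$$

This vector lies in the column space of $F_j$. The sum involves fewer than $s$ units, which lie in some $s$-subset of $J$. Hence $\|v\|_T\ge\sigma a_0/2$. On the other hand, $v$ is within $\sqrt{2\tau}$ of the span described in (C3). Together with (12), this contradicts (C3), and the claim follows.

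Step 1 now places every other member of $J$ in the same group. A second application of Step 1 does the same for the closure.

*Step 3: Every group is a closure.* Any $r_j+1$ or more loadings in group $j$ are linearly dependent. Taking $\beta_i=b_i$ shows that $\phi=0$ on such sets. The $q$ units in (C2) therefore form a frame of order $r_j$, and its closure contains the whole group. For the same reason, no frame inside group $j$ has order above $r_j$. The output is thus exact, which proves (a).

For (b), take $\xi=c\delta^4T$ with $c$ small. For $C_2$ large, $C_1e^{-c_0m}\le c_1\delta^2/2$. Also, $m(\log N+m)\le C\log(2/\delta)\log(2N/\delta)$. Hence (6) implies the hypotheses of (a). ∎

### Appendix D: Proof of Theorem 3

In both parts, $b_i=0$ and the periods are independent and identically distributed.

*Part (a).* We match moments by duality, a technique used by Lepski et al. (1999). Let $\mathcal A$ and $\mathcal B$ be disjoint sets of $n$ units, and call the remaining unit $0$. Let $\varepsilon\in(0,1]$ and let $\chi$ be a function with $|\chi|\le1/2$, both to be chosen below. In each period, draw $(w,\zeta)\in[-1,1]\times\{-1,1\}$ with density proportional to

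$$\{1+\zeta\chi(w)\}\{1+e^{(w+\varepsilon\zeta)/2}\}. \tag{13}$$

In the first panel, the group $\mathcal A\cup\{0\}$ has factor $w+\varepsilon\zeta$ and the group $\mathcal B$ has factor $w-\varepsilon\zeta$. Unit $0$ has loading $1/2$, and all other loadings equal one. The second panel is obtained by exchanging the roles of $\mathcal A$ and $\mathcal B$. Its partition is different.

Put $u=e^{w/2}$, and define on $[-1,1]$ the measure

$$\nu(dw)=(1+e^{w+\varepsilon})^{-n}(1+e^{w-\varepsilon})^{-n}\,dw.$$

Consider a response vector with $a$ ones in $\mathcal A$, $b$ ones in $\mathcal B$, and $y_0=y$. In the first panel, its probability is proportional to

$$P(a,b,y)=\int u^{2a+2b+y}\sum_{\zeta=\pm1}(1+\zeta\chi)\,e^{(a-b+y/2)\varepsilon\zeta}\,d\nu.$$

In the second panel, it is proportional to $P(b,a,y)$ with the same constant. The difference $P(a,b,y)-P(b,a,y)$ equals

$$4\sinh\{(a-b)\varepsilon\}\int u^{2a+2b+y}\{\sinh(y\varepsilon/2)+\chi\cosh(y\varepsilon/2)\}\,d\nu.$$

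The exponent of $u$ is odd exactly when $y=1$. All the differences therefore vanish if

$$\int Q(u)\chi\,d\nu=-\tanh(\varepsilon/2)\int\frac{Q(u)-Q(-u)}2\,d\nu \tag{14}$$

for every real polynomial $Q$ of degree at most $4n+1$.

Let $J=[e^{-1/2},e^{1/2}]$. The orthonormal Legendre polynomial of degree $l$ on $J$ is bounded by $C^{l+1}$ on $[-2,2]$. Expanding $Q$ in these polynomials gives $\sup_{[-2,2]}|Q|\le C^n\int_J|Q|\,du$. The density of $\nu$ varies by a factor of at most $C^n$. Hence the right side of (14) is at most $\varepsilon C^n\int|Q(u)|\,d\nu$ in absolute value.

By the Hahn–Banach theorem in $L^1(\nu)$, there is a function $\chi$ that satisfies (14) and $|\chi|\le\varepsilon C^n$. The two panels thus have the same distribution whenever $\varepsilon C^n\le1/2$.

It remains to check Assumption C. After normalization, the density (13) is bounded below by an absolute constant. By Hoeffding's inequality, the sample second-moment matrix of $(1,w,\zeta)$ is at least $c_2I_3$ with probability at least $1-Ce^{-cT}$, for an absolute constant $c_2$. On this event, for $\lambda\in\{1/2,1\}$ and all real $a,\beta$,

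$$\|\lambda(w\pm\varepsilon\zeta)-a(w\mp\varepsilon\zeta)-\beta\|_T^2\ge c_2\{(\lambda-a)^2+\varepsilon^2(\lambda+a)^2\}\ge c_2\varepsilon^2/2.$$

Also, $\phi(\{i\})\ge c_2/4\ge\sigma^2$ for every $i$. Thus $\mathcal E_\delta$ holds if $\varepsilon=\delta\sqrt{2/c_2}$. For $2\le n\le c\log(1/\delta)$ with $c$ small, this choice satisfies $\varepsilon\le1$ and $\varepsilon C^n\le1/2$.

*Part (b).* Divide the units into $S=\lfloor N/(n+1)\rfloor\ge2$ groups with sizes between $n+1$ and $2n+1$. All loadings equal one. In each period, draw independent uniform signs $w,\zeta_1,\dots,\zeta_S$, and define the factors by

$$\pi(f_j)=\tfrac12+\tfrac14w+\delta\zeta_j\in[\tfrac18,\tfrac78].$$

Call this panel $P_0$. For $i=1,\dots,N$, let $P_i$ be the panel in which unit $i$ is moved to the next group in cyclic order. These $N$ partitions are distinct, and all their groups have at least $n$ members.

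The factor $f_j$ is an odd function of $(w,\zeta_j)\in\{-1,1\}^2$, so $f_j=\kappa_1w+\kappa_2\zeta_j$. Here $\kappa_1\ge\pi^{-1}(3/4)>1$ by convexity, and $\kappa_2\ge4\delta$ because $(\pi^{-1})'\ge4$. With probability at least $1-CS^2e^{-cT}\ge3/4$, the sample second-moment matrix of $(1,w,\zeta_j,\zeta_k)$ is at least $I_4/2$ for all $j\ne k$. On this event, $\mathcal E_\delta$ holds in every panel.

We next bound the Kullback–Leibler divergence for one period. Revealing $w$ can only increase it. The responses of the units other than $i$ have the same law under $P_0$ and $P_i$. Given these responses and $w$, unit $i$ has success probability $1/2+w/4+\delta\mu_j$, where $j$ is its group and $\mu_j$ is the conditional mean of $\zeta_j$. The divergence between Bernoulli laws with means in $[1/8,7/8]$ is at most ten times the squared difference of the means. The divergence for one period is therefore at most $40\delta^2\max_jE\mu_j^2$.

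Let $p_\pm$ be the laws of the other responses in group $j$, given $w$ and $\zeta_j=\pm1$. Then

$$E[\mu_j^2\mid w]=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)\le Cn\delta^2.$$

Since also $|\mu_j|\le1$, we obtain $\mathrm{KL}(P_i\|P_0)\le CT\delta^2\min\{1,n\delta^2\}$.

By Fano's inequality, every estimator errs under some $P_i$ with probability at least

$$1-\frac{\max_i\mathrm{KL}(P_i\|P_0)+\log2}{\log N}.$$

As $N\ge6$, this is at least $1/2$ when $c$ is small. Intersecting with $\mathcal E_\delta$ leaves probability at least $1/4$. ∎

### Appendix E: Proof of Theorem 4

Let $b_i=0$, $\lambda_i=1$ and $f_{t,j}=w_t+2\delta\zeta_{t,j}$, where all $w_t$ and $\zeta_{t,j}$ are independent uniform signs. For small $c$, we have $\delta\le1/8$. As in Appendix D, $P(\mathcal E_\delta)\to1$.

The *gain* of a parameter value is its log-likelihood minus the true log-likelihood, divided by $T$. We show that a wrong partition has a larger gain than any parameter value with the true partition.

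*Step 1: The true partition.* Consider one group and one period. The true index vector is $\vartheta\mathbf 1$, where $\vartheta$ takes the four values $\pm1\pm2\delta$. Put $e=y-\pi(\vartheta)\mathbf 1$. The log-likelihood ratio of an index vector $\theta$ is $e'(\theta-\vartheta\mathbf 1)-H(\theta)$, where the divergence $H$ has Hessian $\mathrm{diag}\{\pi'(\theta_i)\}$.

For $b,\lambda\in[-4,4]^n$, let $V(b,\lambda)$ be the maximum of this ratio on the segment $\{b+\lambda f:|f|\le4\}$. We claim that $\sup_{b,\lambda}EV\le1/2+o(1)$ as $n\to\infty$, uniformly in $\delta\le1/8$.

Given $\vartheta$, let $\theta^*$ minimize $H$ on the segment. Then $E[V\mid\vartheta]=-H(\theta^*)+E[Z\mid\vartheta]$, where

$$Z=\max_\theta\{e'(\theta-\theta^*)-H(\theta)+H(\theta^*)\}.$$

By the optimality of $\theta^*$ and Taylor's theorem,

$$H(\theta)-H(\theta^*)\ge\frac12\sum_i(\theta_i-\theta_i^*)^2\pi'(\bar\theta_i) \tag{15}$$

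for some $\bar\theta$ between $\theta$ and $\theta^*$. All indices lie in $[-20,20]$, so $\pi'(\bar\theta_i)\ge\kappa:=\pi'(20)$. It follows that

$$Z\le\frac{(v'e)^2}{2\kappa\|v\|^2} \tag{16}$$

for any nonzero multiple $v$ of $\lambda$, while $Z=0$ if $\lambda=0$. Thus $EZ\le1/(8\kappa)$. If $EH(\theta^*)\ge1/(8\kappa)$, then $EV\le0$.

Otherwise, $\|\theta^*-\vartheta\mathbf 1\|=O(1)$ for all four values of $\vartheta$. Let $v$ be half the difference between the vectors $\theta^*$ for $\vartheta=1+2\delta$ and $\vartheta=-1+2\delta$. It is a multiple of $\lambda$, and $\|v-\mathbf 1\|=O(1)$.

Because $Z\ge0$, the maximizer $\theta^*+uv$ satisfies $|u|\le2|v'e|/(\kappa\|v\|^2)$. On the event $|v'e|\le n^{3/4}$, we thus have $u=O(n^{-1/4})$ and

$$\sum_iv_i^2\pi'(\bar\theta_i)=n\pi'(\vartheta)\{1+o(1)\}.$$

On this event, (15) gives $Z\le\{1+o(1)\}(v'e)^2/\{2n\pi'(\vartheta)\}$. The right side has mean $1/2+o(1)$. By (16) and Hoeffding's inequality, the complementary event contributes $o(1)$. This proves the claim.

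For fixed $n$, the function $V$ is bounded and Lipschitz in $(b,\lambda)$, so the uniform law of large numbers applies. For $n\ge n_0$, the largest gain at the true partition, summed over both groups, is therefore at most $1.02+o_p(1)$.

*Step 2: A wrong partition.* Place unit 1 alone, with $b_1=0$, $\lambda_1=4$ and factor $2y_{1t}-1$. Its expected gain is its average entropy minus $\log(1+e^{-4})$. This equals

$$\log(1+e)-\pi(1)-\log(1+e^{-4})+O(\delta)\ge0.56-C\delta.$$

Place the other $2n-1$ units together, with zero intercepts and unit loadings. In each period, choose their factor to maximize the likelihood over $1/2\le|f|\le2$. Let $Y\ge0$ be the resulting improvement in log-likelihood over $f=w$.

When $\delta=0$, $Y$ converges in law to $\chi_1^2/2$ as $n\to\infty$, by Wilks's theorem for a binomial sample. Hence there is a constant $M_0$ with $E\min(Y,M_0)\ge0.49$ for $n\ge n_0$.

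When $\delta>0$, the divergence of the law of $(w,y)$ from its law at $\delta=0$ is at most $n\delta^2$, since $\pi'\le1/4$. By Pinsker's inequality, $EY\ge0.49-M_0\sqrt{n\delta^2}$. Using $f=w$ in place of the true indices costs at most $n\delta^2$ in expectation.

If $n\delta^2\le c$ with $c$ small, the total gain of this partition is therefore at least $1.04-o_p(1)$. The fitted factor of the large group has root mean square in $[1/2,2]$, so it can be normalized while keeping all parameters in $[-4,4]$. The factor of unit 1 is already normalized. Comparison with Step 1 proves the theorem. ∎
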